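# STEERING A RECIPROCAL CROWD: PER-CAPITA PERSUASION IN UNKNOWN NETWORK GAMES FROM POLYLOGARITHMICALLY MANY EPISODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who steers $I$ agents through incentives and signals must learn how their rewards depend on one another. We study this problem in Markov games with bandit feedback, where recommendations are followed during learning. We assume that the agents play one of finitely many unknown *reciprocal network games*, a class containing all polymatrix exact potential games and all pairwise zero-sum games. The network may be signed, dense and of full rank. With independent reward noise, we show that $\tilde{\mathcal O}(\varepsilon^{-4})$ plays, polylogarithmic in $I$, estimate the deviation gains at every action profile to per-capita accuracy $\varepsilon$. When the principal's reward and the dynamics are linear, this gives regret $\tilde{\mathcal O}(T^{\alpha})$ against the best exact Bayes correlated equilibrium and per-capita constraint violation $\tilde{\mathcal O}(T^{1-\alpha/4})$, for every $\alpha\in[1/2,4/5]$. This trade-off is optimal among guarantees polylogarithmic in $I$. Nearly $I$ episodes become necessary under unknown reward scales, three-way interactions, or a worst-agent measure of violation.

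## 1 INTRODUCTION

Many populations that a designer would like to influence are tied together by networks she cannot see. Drivers delay those who share their roads, sellers take customers from their competitors, and households adopt technologies that their acquaintances use. A platform may have millions of such participants but time for only a limited number of experiments. The dependence of the learning time on the population size is therefore a central question.

The paper *Steer a Crowd* (Anonymous) formalizes the designer's problem as Dynamic Incentive and Information Design (DIID). A principal takes actions and sends private recommendations in a Markov game, and she competes with the best Bayes correlated equilibrium (BCE). Under bandit feedback, that paper obtains regret and constraint violation of order $d^{3/2}T^{2/3}$, where $d$ is the dimension of a known feature map representing all rewards. The size of the crowd enters through $d$. An unknown pairwise network on $I$ agents requires $d\ge\binom I2$, and the guarantee is then vacuous until $T$ is of order $I^9$.

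Some polynomial dependence on $I$ looks unavoidable. An agent's reward depends on $I-1$ unknown links, and she produces one noisy number per step. Finding *some* equilibrium avoids this difficulty, because agents can run no-regret algorithms in parallel. Competing with the *best* equilibrium is harder, since it may be a single hidden profile among exponentially many.

We show that the polynomial dependence disappears when influence is reciprocal and violation is measured per capita. Under reciprocity, the way an agent responds to the crowd also reveals how the crowd responds to her. The principal can feed one experiment's prediction errors into the next experiment, and so amplify any collective pattern that her model has missed.

**Main results and contributions** We keep the DIID protocol, with myopic agents who comply during learning and whose realized rewards are observed. Reward noise is independent across agents.

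- First, we learn an entire reciprocal network game with $m$ actions per agent from $\mathrm{poly}(m,\log I,\log(1/\varepsilon))\,\varepsilon^{-4}$ plays. The estimated deviation gains have per-capita error at most $\varepsilon$ at all $m^I$ profiles simultaneously (Theorem 4.4). Sparsity, low rank and anonymity are not required.

- Second, we determine the trade-off for large crowds. Suppose the principal's reward and the dynamics are linear, the prior is known, and the agents face finitely many unknown reciprocal games. We obtain regret $\tilde{\mathcal O}(T^\alpha)$ and per-capita violation $\tilde{\mathcal O}(T^{1-\alpha/4})$ for $\alpha\in[1/2,4/5]$ (Theorem 4.5). A matching lower bound holds when $I$ may grow with $T$ (Theorem 4.1). The balanced exponent is thus $4/5$, compared with $2/3$ in fixed dimension.

- Third, we identify limits of this phenomenon. Logarithmically many episodes are necessary. Nearly linearly many are necessary if reciprocity holds only up to unknown scales, if interactions involve triples, or if violation is measured for the worst agent (Theorem 5.1). The worst-agent guarantee is recovered for finite state spaces when each agent has influence $\mathcal O(1/I)$ (Theorem 5.2).

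These results concern sample complexity. Our network estimator solves convex programs of polynomial size, but planning optimizes over all action profiles, as in the DIID paper.

## 2 RELATED WORKS

Bayesian persuasion (Kamenica & Gentzkow, 2011) and BCE (Bergemann & Morris, 2016) have been studied as learning problems by Wu et al. (2022) and Bacchiocchi et al. (2024). Bernasconi et al. (2022) established a trade-off between regret and violation for one receiver. With several agents, Alanqary et al. (2026) learn recommendations with regret linear in the size of the normal form, and Campi et al. (2026) learn optimal coarse correlated equilibria of mean-field games. Goldberg & Roth (2016) find an approximate correlated equilibrium of a binary-action game with logarithmically many payoff queries, without optimizing over equilibria. Work on bandits with unknown interference uses sparsity to control the dimension (Agarwal et al., 2024; Wang et al., 2026).

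The closest technical work is Jambulapati et al. (2023). They recover spectral approximations of Laplacians and related matrices from polylogarithmically many matrix-vector products, so for noiseless products the polylogarithmic phenomenon is theirs. A game supplies a much weaker oracle. Queries must lie in a cube, and every output coordinate has constant noise. Shrinking a query of Euclidean norm $\sqrt n$ to fit the cube can lose a factor $\sqrt n$ in signal, which costs a factor $n$ in samples. Our main technical contribution is a power iteration that stays in the cube and still certifies the error of the whole matrix.

We also use several established ideas. These are the noisy power method (Hardt & Price, 2014), diagonal certificates for the cut norm, which are dual to the relaxation of Alon & Naor (2006), and maximum-entropy refitting to counterexamples (Warmuth et al., 2006). We treat unexplored situations optimistically, as in R-max (Brafman & Tennenholtz, 2002). Our logarithmic lower bound follows the reasoning of Simchowitz et al. (2018). Amsel et al. (2025) observe that matrix learning can be hard without access to the transpose.

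**Notation** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. For a positive diagonal matrix $D$, the $i$-th diagonal entry is $D(i)$, and $\|v\|_D^2=v^\top Dv$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors, including those in $I$.

## 3 PROBLEM SETUP

**Markov game** An episode has $H$ steps. The state space $\mathcal S$ is countable. The principal's action set $\mathcal A$ and the set $\Omega$ of external parameters are finite. Each of $I\ge2$ agents has actions $\{0,\dots,m-1\}$, where $m\ge2$.

At step $h$ in state $s$, the principal draws a public action $a\sim\pi_h(\cdot|s)$ and privately observes $\omega\sim\psi_h$, where the prior $\psi_h$ is known. She then draws $b\sim\nu_h(\cdot|s,\omega,a)$ and privately recommends $b^i$ to agent $i$. The mean rewards are $R_h(s,\omega,a,b)$ for her and $r^i_h(s,\omega,a,b)$ for agent $i$. The next state has law $P_h(\cdot|s,\omega,a,b)$. Realized rewards lie in $[0,1]$. The agents' realized rewards are independent given the history and the current profile.

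**Assumption 3.1 (Linear principal)** *For a known map $\phi$ into the unit ball of $\mathbb R^d$, we have $R_h=\langle\phi,\Theta_h\rangle$ and $P_h(s'|\cdot)=\langle\phi,\mu_h(s')\rangle$. The unknown parameters satisfy $\|\Theta_h\|\le\sqrt d$ and $\|\sum_{s'}V(s')\mu_h(s')\|\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.*

For example, $\phi$ may record a few aggregates of the crowd's behavior. The agents' rewards need not be linear in $\phi$.

**Reciprocal network games** A *network game*, also called a polymatrix game, has mean rewards
$$u^i(b)=f_i(b^i)+\sum_{j\ne i}f_{ij}(b^i,b^j)\in[0,1].$$
Its interaction matrix $J$ is indexed by the pairs $(i,c)$ with $1\le c\le m-1$. Its diagonal blocks are zero, and for $i\neq j$,
$$J_{(i,c),(j,c')}=f_{ij}(c,c')-f_{ij}(c,0)-f_{ij}(0,c')+f_{ij}(0,0).$$
The game is *reciprocal* with sign $\kappa\in\{\pm1\}$ if $J^\top=\kappa J$.

Every network game with an exact potential has $\kappa=1$, because $J$ consists of second differences of the potential. Examples are network coordination games and congestion games with affine costs. Pairwise zero-sum games have $\kappa=-1$.

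**Assumption 3.2 (Reciprocal crowd)** *There are known labels $\zeta_h(s,\omega,a)\in[Z]$ and unknown reciprocal network games $u_1,\dots,u_Z$, of known signs, such that $r_h^i(s,\omega,a,b)=u^i_{\zeta_h(s,\omega,a)}(b)$.*

In the tabular case, every $(h,s,\omega,a)$ may have its own network.

### 3.1 SOLUTION CONCEPT: THE BEST EXACT BCE

For a one-step scheme $\nu$, agent $i$'s incentive to disobey is
$$\mathrm{cv}_h^i(s,a,\nu)=\max_{\varphi}\ \mathbb E_{\omega\sim\psi_h,\,b\sim\nu(\cdot|\omega)}\big[r_h^i(s,\omega,a,\varphi(b^i),b^{-i})-r_h^i(s,\omega,a,b)\big],$$
where $\varphi$ ranges over maps from her actions to her actions. For a policy $(\pi,\nu)$ and an initial state, put $\mathrm{CV}^i=\mathbb E\sum_h\mathrm{cv}_h^i(s_h,a_h,\nu_h)$. The policy is a BCE if every $\mathrm{CV}^i$ is zero. Let $V^{\pi,\nu}(s_1)$ be the principal's expected total reward, and let $V^\star(s_1)$ be its supremum over BCE.

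### 3.2 PERFORMANCE METRICS AND ONLINE LEARNING

The suboptimality of a policy is $\mathrm{SubOpt}=\max\{V^\star(s_1)-V^{\pi,\nu}(s_1),0\}$. Its *per-capita violation* is $\overline{\mathrm{CV}}=\frac1I\sum_i\mathrm{CV}^i$. The DIID paper uses $\max_i\mathrm{CV}^i$, to which we return in Section 5.

**Data collection protocol** In each episode the principal commits to a policy, and the agents carry out its recommendations. She observes the trajectory and all realized rewards. Initial states may vary arbitrarily between episodes. We write $\mathrm{Reg}(T)$ and $\overline{\mathrm{CV}}(T)$ for the sums of the two metrics over $T$ episodes.

## 4 STEERING A RECIPROCAL CROWD WITH BANDIT FEEDBACK

This section addresses the following question.

*What regret and violation are achievable if the size of the crowd may enter only through logarithms?*

### 4.1 TRADE-OFF BETWEEN REGRET AND PER-CAPITA VIOLATION

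We begin by showing that the rate $T^{2/3}$ is out of reach.

**Theorem 4.1 (Lower bound)** *Let $1\le N\le T^{4/5}/16$. There is a family of instances satisfying Assumptions 3.1 and 3.2, with $H=Z=1$, $m=d=2$, $\kappa=1$ and $I<16\sqrt N$, for which the following holds. Any algorithm with $\mathbb E\,\mathrm{Reg}(T)\le N$ on every instance has*
$$\mathbb E\,\overline{\mathrm{CV}}(T)\ge TN^{-1/4}/512$$
*on some instance.*

**A hard instance** There are $k$ sources, $k$ helpers and $2k$ monitors. The state is uniform on $[k]$. In state $l$, the principal earns $1$ if the sources play a prescribed vector $w_l$ and all monitors play $0$. Otherwise she earns $0$. The agents have Bernoulli rewards with the means in Table 1, where $e_i=e_i^+-e_i^-$.

Table 1: A hard instance with potential $\sum_ie_i((Bx)_i-\gamma y_i)$

| Agent | Action | Mean reward |
|---|---|---|
| source $j$ | $x_j\in\{\pm1\}$ | $\frac12+x_j(B^\top e)_j$ |
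| helper $i$ | $y_i\in\{\pm1\}$ | $\frac12-\gamma e_iy_i$ |
| monitor $(i,\pm)$ | $e_i^\pm\in\{0,1\}$ | $\frac12\pm e_i^\pm((Bx)_i-\gamma y_i)$ |

The matrix $B$ hides $k^2$ signs through $(Bw_l)_i=\pm\gamma$, with $\gamma$ of order $k^{-1/2}$. The monitors are content only if the helpers cancel these signs. Learning the signs takes about $k^2$ episodes with an active monitor, and each such episode costs the principal one unit. Appendix A gives the proof.

### 4.2 ALGORITHM DESIGN AND THEORETICAL GUARANTEE

We first solve a problem about matrices. Let $A\in\mathbb R^{n\times n}$ satisfy $A^\top=\kappa A$, with every row of $\ell_1$-norm at most $1$. A *query* $x\in[-1,1]^n$ returns $Ax+\xi$, where, for a known $\sigma\ge1$,
$$\mathbb E[e^{\langle w,\xi\rangle}\mid\text{past}]\le e^{\sigma^2\|w\|^2/2}\quad\text{for all }w\in\mathbb R^n.\tag{1}$$
Given $\varepsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set
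$$\ell=\lceil C_0\log(2n/(\varepsilon\delta))\rceil,\qquad\eta=\varepsilon/(64\ell),\qquad K=\lceil512\ell^2/\varepsilon^2\rceil.$$
A *measurement* $\mathrm{Meas}(x)$ is the average of $\lceil4\sigma^2\ell/\eta^2\rceil$ fresh queries at $x$.

**Exploration phase** Given a hypothesis $\hat A$, we run power iteration on the residual $A-\hat A$. A *chain of length $t$* starts at $x_0=0$ and computes $y_1,\dots,y_t$ by
$$y_j=\mathrm{Meas}(x_{j-1})-\hat Ax_{j-1}+\eta g_j,\qquad x_j=D_j^{-1}y_j\quad(j<t).\tag{2}$$
The $g_j$ are fresh standard Gaussian vectors. The diagonal matrices $D_j$ keep the queries in the cube. They are calibrated on earlier chains, so each new chain follows a fixed linear recursion.

**Fitting phase** Let $Q=(Q_1,\dots,Q_n)$, where each $Q_i$ is a distribution on $\{+,-\}\times[n]$. Define $A(Q)_{ij}=Q_i(+,j)-Q_i(-,j)$, and let $\mathrm{Ent}(Q)$ be the sum of the entropies of the $Q_i$. Call $Q$ *consistent* if $A(Q)^\top=\kappa A(Q)$ and $\|A(Q)x-\mathrm{Meas}(x)\|_\infty\le\eta$ for every measurement taken so far.

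---
**Algorithm 1** Network learning

---
1. Let $Q^1$ consist of uniform distributions.
2. **For** $k=1,\dots,K$:
   - Set $\hat A=A(Q^k)$ and $D_0=0$.
   - **For** $t=1,\dots,\ell$: run $\ell$ fresh chains of length $t$, and for each $i$ set
   $$D_t(i)=\max\Big\{D_{t-1}(i),\ 4\sqrt\ell\max_{\text{these chains}}|y_t(i)|\Big\}.$$
   - Let $Q^{k+1}$ maximize $\mathrm{Ent}$ over consistent $Q$.
3. Return $A(Q^k)$ for a $k\in[K]$ that minimizes $\sum_i\|Q_i^{k+1}-Q_i^k\|_1$.

If a required query leaves the cube, or no consistent $Q$ exists, stop and return $0$.

---

Rescaling the coordinates at every step could destroy the growth on which power iteration relies. The next lemma shows that it does not, provided that the matrix is reciprocal and the scalings only increase.

**Lemma 4.2 (Monotone rescaling)** *Let $M^\top=\kappa M$, let $\ell\ge2$, and let $0\prec D_1\preceq\dots\preceq D_\ell$ be diagonal. Put $W=(MD_{\ell-1}^{-1})\cdots(MD_1^{-1})$. Then*
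$$\big\|D_\ell^{-1/2}MD_\ell^{-1/2}\big\|^{\ell-1}\le\big\|D_\ell^{-1/2}WD_1^{1/2}\big\|.$$

If the chains stay in the cube, the lemma forces $\mathrm{tr}\,D_\ell$ to bound the residual on the entire cube. This trace is large only if the chains have exposed large prediction errors. Correcting such errors uses up entropy, of which there is only $\log(2n)$ per row.

**Theorem 4.3 (Analysis of Algorithm 1)** *For every matrix $A$ and oracle as above, Algorithm 1 makes $\mathcal O(\sigma^2\ell^8\varepsilon^{-4})$ queries. With probability at least $1-\delta$, its output satisfies $\|(A-\hat A)x\|_1\le\varepsilon n$ for all $x\in[-1,1]^n$.*

The proof is in Appendix B. We now return to games. A *probe* plays a profile drawn from a chosen product distribution and observes the profile and the agents' rewards. Write $G^i(c;b)=u^i(c,b^{-i})-u^i(b)$ for the deviation gains. Appendix C simulates a query by two probes and obtains the following.

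**Theorem 4.4 (Learning the whole game)** *For any reciprocal network game of known sign with independent reward noise,*
$$N(\varepsilon,\delta)=\mathcal O\big(m^{10}\varepsilon^{-4}\log^8(Im/(\varepsilon\delta))\big)$$
*adaptive probes suffice to compute $\hat G$ such that, with probability at least $1-\delta$,*
$$\frac1I\sum_{i}\max_c\big|\hat G^i(c;b)-G^i(c;b)\big|\le\varepsilon\quad\text{for every profile }b.\tag{3}$$

**Planning phase** Each label $z$ has its own copy of this learner, with $\delta=1/(2ZT)$. A label is *open* until its learner returns $\hat G_z$, and *closed* afterwards. For open labels put $\hat G_z=0$. Let $q_h(s,a)$ be the probability, over $\omega$, that $\zeta_h(s,\omega,a)$ is open. Call $(a,\nu)$ *admissible* at $(h,s)$ if
$$\frac1I\sum_i\max_\varphi\mathbb E_{\omega,b}\big[\hat G^i_{\zeta_h(s,\omega,a)}(\varphi(b^i);b)\big]\le\varepsilon+q_h(s,a).\tag{4}$$

The *auxiliary MDP* has the admissible pairs as its actions. It follows the real game until an open label occurs. It then pays $1$ and enters an absorbing state that pays $1$ at every remaining step. Appendix D shows that this MDP is linear, so we can run LSVI-UCB (Jin et al., 2020) on it.

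---
**Algorithm 2** Steering

---
**For** each episode:
1. Obtain a policy for the auxiliary MDP from LSVI-UCB.
2. Wherever the label is open, replace the policy's recommendation distribution by the probe that the label's learner currently requests. Commit to the resulting policy.
3. Give the auxiliary trajectory to LSVI-UCB. Give the episode's first probe, if there is one, to the corresponding learner.
4. If a label has just closed, update the auxiliary MDP and restart LSVI-UCB.

If some admissible set is empty, use arbitrary policies from then on.

---

**Theorem 4.5 (Analysis of Algorithm 2)** *Under Assumptions 3.1 and 3.2, for every $\varepsilon\in(0,1)$,*
$$\mathbb E\,\mathrm{Reg}(T)=\tilde{\mathcal O}\big(HZm^{10}\varepsilon^{-4}+Z\sqrt{d^3H^4T}\big),\qquad\mathbb E\,\overline{\mathrm{CV}}(T)\le2H\varepsilon T+\tilde{\mathcal O}\big(HZm^{10}\varepsilon^{-4}\big).$$

For $\alpha\in[1/2,4/5]$, the choice $\varepsilon=T^{-\alpha/4}$ gives regret $\tilde{\mathcal O}(T^\alpha)$ and violation $\tilde{\mathcal O}(T^{1-\alpha/4})$, with $H,Z,m,d$ held fixed. By Theorem 4.1, no guarantee polylogarithmic in $I$ improves this curve. Algorithm 2 uses the network learner as a black box, so the exponent $4$ in Theorem 4.4 is optimal in the same sense.

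## 5 BEYOND RECIPROCITY AND PER-CAPITA VIOLATION

One more question remains.

*Does polylogarithmic learning survive in larger classes of games, or under a stricter metric?*

**Theorem 5.1 (Dependence on the size of the crowd)** *Consider one-step, one-state problems with binary actions and a known principal reward. There is $c_0>0$ such that, in each case below and for arbitrarily large $I$, every algorithm has expected regret plus violation at least $c_0T$ on some instance.*

| | Class of games | Violation | Horizon |
|---|---|---|---|
| (a) | network games with an exact potential | per capita | $T\le c_0\log I$ |
| (b) | network games with an exact potential after each reward is scaled by an unknown factor in $[1,4]$ | per capita | $T\le c_0I/\log I$ |
| (c) | exact potential games with three-way interactions | per capita | $T\le c_0I/\log^2I$ |
| (d) | network games with an exact potential | worst agent | $T\le c_0I$ |

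The proof is in Appendix E. Instance (d) has one agent who determines the principal's reward. When no agent has much influence, the DIID paper's own metric can be controlled.

**Theorem 5.2 (Every agent, under small influence)** *Suppose Assumptions 3.1 and 3.2 hold, $\mathcal S$ is finite and $s_1$ is fixed. Suppose that changing one agent's action changes $R_h$, every other agent's mean reward, and $P_h$ in total variation by at most $L/I$, for a known $L\ge1$. Then*
$$\mathrm{poly}(d,H,Z,m,|\mathcal S|,|\mathcal A|,L,1/\varepsilon,1/\delta,\log I)$$
*episodes suffice to output, with probability at least $1-\delta$, a policy with $\mathrm{SubOpt}\le\varepsilon$ and $\max_i\mathrm{CV}^i\le\varepsilon$.*

The proof is in Appendix F.

## A PROOF OF THEOREM 4.1: LOWER BOUND

Here and in Appendix E we use
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\tfrac{16}3(p-q)^2\quad\text{for }q\in[\tfrac14,\tfrac34].\tag{5}$$

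**Construction** Let $k$ be the least power of two with $k\ge2\sqrt N$, and put $\gamma=1/(16\sqrt k)$. Let $w_1,\dots,w_k\in\{\pm1\}^k$ be orthogonal. For $Y\in\{\pm1\}^{k\times k}$ define
$$B=\frac\gamma k\sum_lY_{\cdot l}w_l^\top,\qquad\text{so that}\quad(Bw_l)_i=\gamma Y_{il}.$$
Each row of $B$ has Euclidean norm $\gamma$, hence $\ell_1$-norm at most $1/16$. In particular, $|(Bx)_i-\gamma y_i|\le1/8$.

Call $Y$ *good* if every column of $B$ has $\ell_1$-norm at most $1/4$. For uniform $Y$, such a norm has mean at most $1/16$, and flipping one sign changes it by at most $2\gamma/k$. By McDiarmid's inequality, $Y$ fails to be good with probability at most $ke^{-4k}<1/100$.

Our family consists of the games in Table 1 with good $Y$, with $\Omega$ and $\mathcal A$ singletons and $\phi=(R,1-R)$. All agents' means lie in $[1/4,3/4]$. In state $l$, every agent is indifferent at the profile with $x=w_l$, $y=Y_{\cdot l}$ and all monitors at $0$. Thus $V^\star=1$, and the expected regret equals the expected number of episodes with $R=0$.

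**Violation** In state $l$, consider monitor $(i,Y_{il})$ and the deviation that always plays $1$. When $R=1$, it gains $2\gamma\mathbf 1\{y_i\ne Y_{il}\}$. When $R=0$, it gains at least $-1/8$. In both cases the gain is at least
$$2\gamma\mathbf 1\{y_i\ne Y_{il}\}-\tfrac14\mathbf 1\{R=0\}.$$
Let $p_t(Y,i,l)$ be the probability that $y_i\ne Y_{il}$ in episode $t$, given that its state is $l$. Since there are $4k$ agents,
$$\mathbb E_Y\overline{\mathrm{CV}}(T)\ge\frac\gamma2\sum_t\frac1{k^2}\sum_{i,l}p_t(Y,i,l)-\frac N{16}.\tag{6}$$

**Information** Let $Y^{il}$ be $Y$ with entry $(i,l)$ flipped, and suppose both are good. The two reward laws agree at profiles where all monitors play $0$. At any other profile, (5) bounds their divergence by
$$\frac{16}3\Big(\frac{8\gamma^2\langle w_l,x\rangle^2}{k^2}+\frac{4\gamma^2}k\Big).$$
The first term comes from the two monitors $(i,\pm)$ and the second from the sources. Since $\sum_l\langle w_l,x\rangle^2=k^2$, the average of this bound over $l$ is $64\gamma^2/k=1/(4k^2)$.

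Profiles with an active monitor have $R=0$, so they are played at most $N$ times in expectation. Let $\mathbb P_Y$ be the law of the interaction. The chain rule gives, for good $Y$,
$$\frac1{k^2}\sum_{(i,l):\,Y^{il}\text{ good}}\mathrm{KL}(\mathbb P_Y\|\mathbb P_{Y^{il}})\le\frac N{4k^2}\le\frac1{16}.$$

The state is independent of the past, so for a good pair,
$$p_t(Y,i,l)+p_t(Y^{il},i,l)\ge1-\mathrm{TV}(\mathbb P_Y,\mathbb P_{Y^{il}}).$$
Average over uniform $(Y,i,l)$ and apply the inequalities of Pinsker and Jensen. This gives
$$2\,\mathbb E[\mathbf 1\{Y\text{ good}\}\,p_t(Y,i,l)]\ge0.98-\sqrt{1/32}\ge1/2.$$
By (6), some good $Y$ has expected violation at least $\gamma T/8-N/16$. Finally, $\gamma\ge N^{-1/4}/32$ and $N^{5/4}\le T/32$, so this is at least $TN^{-1/4}/512$. ∎

## B PROOF OF THE NETWORK LEARNING GUARANTEE

### B.1 PROOF OF LEMMA 4.2

Let $\rho=\|D_\ell^{-1/2}MD_\ell^{-1/2}\|$, which we may assume is positive. Choose $v_\ell$ with $\|v_\ell\|_{D_\ell}=1$ and $\|Mv_\ell\|_{D_\ell^{-1}}=\rho$. Run the iteration backwards:
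$$v_j=D_j^{-1}Mv_{j+1}\quad(j=\ell-1,\dots,1).$$
Put $a_j=\|v_j\|_{D_j}$. Then $a_\ell=1$, and $D_{\ell-1}\preceq D_\ell$ gives $a_{\ell-1}=\|Mv_\ell\|_{D_{\ell-1}^{-1}}\ge\rho$. For $2\le j\le\ell-1$,
$$a_j^2=v_j^\top Mv_{j+1}=\kappa\,v_{j+1}^\top Mv_j=\kappa\,v_{j+1}^\top D_{j-1}v_{j-1}\le\|v_{j+1}\|_{D_{j-1}}a_{j-1}\le a_{j+1}a_{j-1}.$$
By downward induction, every $a_j$ is positive and every ratio $a_{j-1}/a_j$ is at least $\rho$. Hence $a_1\ge\rho^{\ell-1}$. Since $v_1=\pm W^\top v_\ell$, we also have $a_1\le\|D_1^{1/2}W^\top D_\ell^{-1/2}\|$. ∎

### B.2 PROOF OF THEOREM 4.3

There are at most $K\ell^3$ measurements, each using $\mathcal O(\sigma^2\ell^3/\varepsilon^2)$ queries. This gives the query count.

For the analysis, let a measurement outside the cube return $Ax$ exactly instead of stopping the algorithm. We will show that with probability $1-\delta$ no such measurement occurs, so that the two processes coincide. By (1), every measurement error $\xi$ satisfies
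$$\mathbb E[e^{\langle w,\xi\rangle}\mid\text{past}]\le\exp\big(\eta^2\|w\|^2/(8\ell)\big).\tag{7}$$

**Step 1: A good event.** Fix a round $k$ and put $M=A-A(Q^k)$. Then $M^\top=\kappa M$, and the rows of $M$ have $\ell_1$-norm at most $2$.

Condition on everything before stage $t$ of this round. This fixes $D_1,\dots,D_{t-1}$, which are positive almost surely. For any chain of stage $t$ and any $j\le t$, unrolling (2) gives
$$y_j=\sum_{j'\le j}W_{j,j'}(\eta g_{j'}+\xi_{j'}),\qquad W_{j,j'}=(MD_{j-1}^{-1})\cdots(MD_{j'}^{-1}),$$
where $W_{j,j}$ is the identity. Split $y_j=\Gamma_j+\Xi_j$ into the Gaussian terms and the measurement errors. Define
$$\tau_j(i)^2=\eta^2\sum_{j'\le j}\|\text{row }i\text{ of }W_{j,j'}\|^2.$$
This depends only on $M,D_1,\dots,D_{j-1}$, so it is the same in all stages $t\ge j$.

The variable $\Gamma_j(i)$ is Gaussian with mean zero and standard deviation $\tau_j(i)$. Iterating (7) gives $\mathbb Ee^{\theta\Xi_j(i)}\le\exp(\theta^2\tau_j(i)^2/(8\ell))$. Require the following in all rounds, stages and coordinates:

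1. In every chain and step, $|\Gamma_j(i)|\le\sqrt\ell\,\tau_j(i)$ and $|\Xi_j(i)|\le\tau_j(i)/2$.
2. In every chain and step, $|g_j(i)|\le\sqrt\ell$ and $|\xi_j(i)|\le\eta$.
3. In at least one of the $\ell$ chains of stage $t$, $|\Gamma_t(i)|\ge\tau_t(i)$.

Each inequality in the first two items fails with probability at most $2e^{-\ell/2}$. The Gaussian parts of different chains are conditionally independent, so the third item fails with probability at most $0.7^\ell\le e^{-\ell/3}$. There are $\mathcal O(nK\ell^3)$ requirements. For large $C_0$ they all hold with probability at least $1-\delta$, and we assume so from now on.

**Step 2: The algorithm does not stop early.** By items 1 and 3, some chain of stage $t$ has $|y_t(i)|\ge\tau_t(i)/2$. Therefore
$$D_t(i)\ge2\sqrt\ell\,\tau_t(i).\tag{8}$$
In every later chain, $|y_t(i)|\le(\sqrt\ell+\frac12)\tau_t(i)\le D_t(i)$. All queries thus lie in the cube.

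We can write $A=A(Q^\star)$ by placing the positive and negative parts of each row on the corresponding signs, and splitting the leftover mass equally between $(+,1)$ and $(-,1)$. By item 2, $Q^\star$ is always consistent.

**Step 3: Each round bounds its own error.** Let $\Delta_i\le2$ be the largest value of $|(Mx)_i|$ over the vectors $x$ measured in this round. By item 2, $|y_t(i)|\le\Delta_i+2\sqrt\ell\,\eta$. Hence
$$D_\ell(i)\le4\sqrt\ell\,\Delta_i+8\ell\eta\le9\ell.\tag{9}$$
By (8), row $i$ of $W_{\ell,1}$ has norm at most $\tau_\ell(i)/\eta\le D_\ell(i)/\eta$. Bounding the operator norm by the Frobenius norm,
$$\big\|D_\ell^{-1/2}W_{\ell,1}D_1^{1/2}\big\|\le9\ell\sqrt n/\eta\le2^{\ell-1}$$
for large $C_0$. Lemma 4.2 now gives $\|D_\ell^{-1/2}MD_\ell^{-1/2}\|\le2$. For all $x,x'$ in the cube, it follows that
$$x'^\top Mx\le2\|x'\|_{D_\ell}\|x\|_{D_\ell}\le2\,\mathrm{tr}\,D_\ell.$$
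Together with (9), this yields
$$\max_{x\in[-1,1]^n}\|Mx\|_1\le8\sqrt\ell\sum_i\Delta_i+16\ell\eta n.\tag{10}$$

**Step 4: Some round has small error.** Put $e_{k,i}=\|Q^{k+1}_i-Q^k_i\|_1$. Both $A$ and $A(Q^{k+1})$ fit the measurements of round $k$ to within $\eta$. Therefore $\Delta_i\le e_{k,i}+2\eta$.

The consistent sets are convex and decreasing. Thus $Q^k$ maximizes $\mathrm{Ent}$ over a convex set containing $Q^{k+1}$. Entropy is $1$-strongly concave in the $\ell_1$-norm, so
$$\mathrm{Ent}(Q^k)-\mathrm{Ent}(Q^{k+1})\ge\tfrac12\sum_ie_{k,i}^2.$$
Since $0\le\mathrm{Ent}\le n\log(2n)\le n\ell$, we obtain $\sum_{k,i}e_{k,i}^2\le2n\ell$. By Cauchy–Schwarz, the returned round satisfies $\sum_ie_{k,i}\le n\sqrt{2\ell/K}$. Substituting in (10), its error is at most
$$8\sqrt\ell\,n\sqrt{2\ell/K}+32\ell\eta n\le\varepsilon n.\qquad∎$$

## C PROOF OF THEOREM 4.4: FROM MATRICES TO GAMES

**The matrix** Put $n=I(m-1)$. For a vector indexed by pairs $(i,c)$, a subscript $i$ denotes the block of agent $i$.

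For fixed $c$, the function $u^i(c,\cdot)$ is additive over the other agents and takes values in $[0,1]$. Writing $\mathrm{osc}$ for maximum minus minimum, we get
$$\sum_{j\ne i}\mathrm{osc}\,f_{ij}(c,\cdot)\le1.\tag{11}$$
Hence the rows of $J$ have $\ell_1$-norm at most $2m$. By reciprocity so do its columns, and therefore $\|J\|\le2m$. Set $A=J/(2m)$.

Define $F(b)_{i,c}=u^i(c,b^{-i})-u^i(0,b^{-i})$ and $\chi(b)_{i,c}=\mathbf 1\{b^i=c\}$. Then $F(b)=F(\mathbf 0)+J\chi(b)$.

**The oracle** Given $x\in[-1,1]^n$, let each agent $i$ independently play $c\ge1$ with probability $p_{i,c}(x)=(2+x_{i,c})/(4m)$. Action $0$ then has probability $p_{i,0}\ge1/4$. From the realized rewards $\tilde r^i$, form
$$X_{i,c}=\tilde r^i\Big(\frac{\mathbf 1\{b^i=c\}}{p_{i,c}}-\frac{\mathbf 1\{b^i=0\}}{p_{i,0}}\Big).$$
We have $\mathbb EX=F(\mathbf 0)+Jp(x)$. The difference between probes at $x$ and $-x$ therefore has mean $Ax$.

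To verify (1), fix $w$ and write $\langle w,X\rangle=\sum_i\beta_i(b^i)\tilde r^i$, where $|\beta_i|\le4m\|w_i\|$. Let
$$\bar u^i(c)=\mathbb Eu^i(c,b^{-i}),\qquad g_{ij}(c,c')=f_{ij}(c,c')-\mathbb Ef_{ij}(c,b^j).$$
Then $\langle w,X\rangle=S_1+S_2+S_3$, where
$$S_1=\sum_i\beta_i(b^i)(\tilde r^i-u^i(b)),\quad S_2=\sum_i\beta_i(b^i)\bar u^i(b^i),\quad S_3=\sum_{i\ne j}\beta_i(b^i)g_{ij}(b^i,b^j).$$
Both $S_1$ and $S_3$ have mean zero. Put $v=m^2\|w\|^2$. The terms of $S_1$ are independent and centered given $b$, and the terms of $S_2$ are independent. Hoeffding's lemma gives
$$\mathbb Ee^{\theta S_1}\le e^{8\theta^2v},\qquad\mathbb Ee^{\theta(S_2-\mathbb ES_2)}\le e^{8\theta^2v}.$$

For $S_3$ we use the standard decoupling argument. If $U$ is a uniformly random subset of agents, then $S_3=4\,\mathbb E_US_U$, where
$$S_U=\sum_{i\in U}\beta_i(b^i)\sum_{j\notin U}g_{ij}(b^i,b^j).$$
Fix $U$ and condition on the actions outside $U$. The terms indexed by $i$ are independent, and by (11) they are bounded by $4m\|w_i\|$. The conditional mean of $S_U$ is
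$$\sum_{j\notin U}\big\langle(J^\top w_U)_j,\ \chi(b)_j-p_j\big\rangle,$$
where $w_U$ is $w$ with the blocks outside $U$ set to zero. This is a sum of independent centered terms, and $\|J^\top w_U\|^2\le4v$. Two applications of Hoeffding's lemma give $\mathbb Ee^{\theta S_U}\le e^{10\theta^2v}$. By Jensen's inequality, $\mathbb Ee^{\theta S_3}\le e^{160\theta^2v}$.

Hölder's inequality now yields $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{528v}$. The two-probe oracle thus satisfies (1) with $\sigma=50m$.

**The estimate** Apply Theorem 4.3 with accuracy $\varepsilon/(4m^2)$ and failure probability $\delta/2$. This uses the stated number of probes.

Also average $\mathcal O(m^4\varepsilon^{-2}\log(4n/\delta))$ probes at $x=0$. Since $|X_{i,c}|\le4m$, the average $\bar X$ is within $\varepsilon/(2m)$ of its mean in every coordinate with probability at least $1-\delta/2$. Define
$$\hat F(b)=\bar X+2m\hat A(\chi(b)-p(0)).$$
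On both events, every profile $b$ satisfies
$$\|\hat F(b)-F(b)\|_1\le\frac{n\varepsilon}{2m}+2m\cdot\frac{n\varepsilon}{4m^2}\le I\varepsilon.$$
Set $\hat F(b)_{i,0}=0$ and $\hat G^i(c;b)=\hat F(b)_{i,c}-\hat F(b)_{i,b^i}$. Its error is at most $\|\hat F(b)_i-F(b)_i\|_1$, which proves (3). ∎

## D PROOF OF THEOREM 4.5: REGRET AND VIOLATION

We use Theorem 3.1 of Jin et al. (2020). Consider a linear MDP of dimension $d$, normalized as in Assumption 3.1, with finitely many actions, rewards in $[0,1]$ and adversarial initial states. With probability at least $1-p$, LSVI-UCB has regret $\mathcal O(\sqrt{d^3H^4T}\log(2dHT/p))$ over $T$ episodes. The bound does not depend on the number of states or actions. As they note, it extends to random rewards: the noise adds one self-normalized regression term, of smaller order than the bonus. Taking $p=1/T$ gives the corresponding bound in expectation.

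Let $N=N(\varepsilon,1/(2ZT))$. Call an episode *sound* if every estimate available at its start satisfies (3). With probability at least $1-1/T$, all episodes are sound. Unsound episodes therefore add at most $H$ to either expectation.

Let $p_t$ be the conditional probability that episode $t$ meets an open label. Each such episode delivers a probe, so
$$\mathbb E\sum_tp_t\le ZN.\tag{12}$$

**Violation** True gains lie in $[-1,1]$. In a sound episode, (3) therefore shows that the left side of (4) is within $\varepsilon+q_h(s,a)$ of $\frac1I\sum_i\mathrm{cv}^i_h(s,a,\nu)$. This has two consequences.

- Every exactly obedient scheme is admissible. Such schemes exist, since one can play a correlated equilibrium for each $\omega$.
- Every admissible scheme has per-capita violation at most $2\varepsilon+2q_h(s,a)$.

Inserting probes preserves admissibility, because $\hat G_z=0$ on open labels. Moreover, $\mathbb E\,q_h(s_h,a_h)\le p_t$ for each $h$. A sound episode thus has $\overline{\mathrm{CV}}\le2H\varepsilon+2Hp_t$. Summing and using (12) proves the violation bound.

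**Regret** Between restarts the auxiliary MDP is fixed. Include the step number in its state, and call the absorbing state $\top$. It is linear in dimension $d+1$, with features
$$\bar\phi=\Big(\sum_{\omega:\,\zeta_h(s,\omega,a)\text{ closed}}\psi_h(\omega)\sum_b\nu(b|\omega)\phi(s,\omega,a,b),\ \ q_h(s,a)\Big),\qquad\bar\phi(\top)=(0,1).$$
Its parameters are $(\Theta_h,1)$ and $(\mu_h,\delta_\top)$, and the required normalizations hold.

For each $(h,s,a)$, the admissible schemes form a polytope described by a uniformly bounded number of inequalities. Rewards and transitions are linear in $\nu$, so restricting to vertices preserves the optimal value. Indexing the vertices, with repetitions if needed, gives a common finite action set.

Consider a sound episode. Any BCE policy is admissible wherever it goes with positive probability. Its auxiliary value is at least its real value, because the auxiliary MDP pays the maximum reward from the first open label onward. The optimal auxiliary value is therefore at least $V^\star(s_1)$.

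The policy actually played agrees with its auxiliary counterpart until the first open label. Its real value is thus at least its auxiliary value minus $Hp_t$. Hence the episode's suboptimality is at most its auxiliary regret plus $Hp_t$.

There are at most $Z+1$ runs of LSVI-UCB. Condition on the start of a run in a sound episode, and extend it hypothetically to $T$ episodes. Auxiliary regrets are nonnegative, so the run contributes $\tilde{\mathcal O}(\sqrt{d^3H^4T})$ in expectation. Combining this with (12) completes the proof. ∎

## E PROOF OF THEOREM 5.1: DEPENDENCE ON THE SIZE OF THE CROWD

Let $k$ be large, draw $v$ uniformly from $\{\pm1\}^k$, and write $o(x)=\langle v,x\rangle/k$. The agents' rewards below are Bernoulli with means in $[1/4,3/4]$. The principal's reward $R$ is an indicator. Each instance has a pure Nash equilibrium with $R=1$, so the expected suboptimality of an episode is $\delta=\mathbb P(R=0)$. It suffices to bound $\delta$ plus the expected violation below by a positive constant in every episode.

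Let $\mathcal I_t$ be the mutual information between $v$ and the first $t$ episodes. For fixed $x\in\{\pm1\}^k$, sub-Gaussianity gives $\mathbb E_ve^{k\,o(x)^2/4}\le\sqrt2$. By the Donsker–Varadhan and data-processing inequalities, any sign vector $x$ played in episode $t+1$ satisfies
$$\mathbb E\,o(x)^2\le(4\mathcal I_t+2)/k.\tag{13}$$
Also, $\mathcal I_{t+1}-\mathcal I_t$ is at most the expected divergence of that episode's rewards from any reference law that depends on the profile but not on $v$.

**(a)** There are $2k$ agents, with actions $x,y\in\{\pm1\}^k$. Agent $x_j$ has mean reward $\frac12+\frac18x_j(v_jo(y)-y_j)$, and symmetrically for $y_j$. The potential is $\frac18(k\,o(x)o(y)-\langle x,y\rangle)$. Let $R=\mathbf 1\{x=y\}$. The profile $x=y=v$ is an equilibrium.

Take as reference the game with the terms containing $v$ deleted. By (5) and (13),
$$\mathcal I_{t+1}-\mathcal I_t\le\tfrac k{12}\mathbb E[o(x)^2+o(y)^2]\le\tfrac16(4\mathcal I_t+2).$$
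Hence $4\mathcal I_t+2\le2(5/3)^t$, and $\mathbb E[o(x)o(y)]\le1/2$ throughout the stated horizon. Flipping one's action gains $\frac14(\langle x,y\rangle/k-o(x)o(y))$ on average over the agents. Since $\mathbb E\langle x,y\rangle/k\ge1-2\delta$, the expected violation is at least $\frac18-\frac\delta2$.

**(b)** There are $2k$ sources with actions $x,y\in\{\pm1\}^k$, and $k$ followers with actions $e\in\{0,1\}^k$. Let $\bar e$ be the followers' average action, and put
$$\Lambda=\frac1k\sum_j\big((3+v_j)x_j+(3-v_j)y_j\big)-2\in[-8,4].$$
Follower $i$ has mean reward $\frac12+\frac1{32}e_i\Lambda$. Source $x_j$ has mean reward $\frac12+\frac1{32}x_j(\bar e-1)$, and likewise for $y_j$. Scaling these two sources' rewards by $3+v_j$ and $3-v_j$ gives an exact potential game. Let $R=\mathbf 1\{\bar e=1,\ y=-x\}$. The profile with $x=v$, $y=-v$ and $\bar e=1$ is an equilibrium.

Only the rewards of followers playing $1$ depend on $v$. They are conditionally i.i.d., so their sum is a sufficient statistic. Thus $\mathcal I_t\le t\log(k+1)$, and (13) gives $\mathbb E\,o(x)\le1/2$ throughout the stated horizon.

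A follower who always plays $0$ gains $(1-o(x))/16$ when $R=1$, and at least $-1/8$ otherwise. Her expected gain is at least $\frac1{32}-\frac\delta4$. Followers make up one third of the agents, which proves the claim.

**(c)** Add a third block of agents $w\in\{\pm1\}^k$ to instance (a). Agent $x_j$ now has mean reward $\frac12+\frac18x_j(v_jo(y)o(w)-y_j)$, and symmetrically for $y_j$. Agent $w_j$ has mean reward $\frac12+\frac18w_jv_jo(x)o(y)$. The potential is $\frac18(k\,o(x)o(y)o(w)-\langle x,y\rangle)$. Keep $R=\mathbf 1\{x=y\}$. The profile $x=y=w=v$ is an equilibrium.

Call a profile *aligned* if one of $|o(x)|,|o(y)|,|o(w)|$ exceeds $\beta=\sqrt{8\log k/k}$. Consider two joint laws of $v$ and the interaction. Under $\mathbb P_0$, the terms containing $v$ are always deleted. Under $\mathbb P_1$, they are deleted only at aligned profiles.

Under $\mathbb P_0$, play is independent of $v$. By Hoeffding's inequality, an aligned profile occurs with probability at most $6Tk^{-4}$. By (5),
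$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le Tk\beta^4/4=16T(\log k)^2/k.$$
For the stated horizon, Pinsker's inequality shows that an aligned profile occurs under $\mathbb P_1$ with probability at most $1/4$. The true process agrees with $\mathbb P_1$ until the first aligned profile is played, so it obeys the same bound.

Consequently $\mathbb E[o(x)o(y)o(w)]\le\frac14+\beta^3\le\frac12$. As in (a), agents in the first two blocks gain at least $\frac18-\frac\delta2$ on average by flipping their actions.

**(d)** There are $k$ sources with actions $x\in\{\pm1\}^k$ and one follower with action $e\in\{0,1\}$. The follower has mean reward $\frac12+\frac18e(o(x)-1)$, and source $j$ has mean reward $\frac12+\frac1{8k}ev_jx_j$. The potential is $\frac18e(o(x)-1)$. Let $R=e$. The profile $x=v$, $e=1$ is an equilibrium.

Taking fair coins as the reference gives $\mathcal I_t\le t$. By (13), $\mathbb E\,o(x)\le1/2$ throughout the stated horizon. By always playing $0$, the follower gains $\frac18\mathbb E[e(1-o(x))]\ge\frac1{16}-\frac\delta4$. ∎

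## F PROOF OF THEOREM 5.2: SMALL INFLUENCE

Put $\gamma=\varepsilon/(21H^2L)$ and $\beta=2H^2L\gamma$. Run Algorithm 2 and select the policy $(\pi,\nu)$ of a uniformly random episode. By Theorem 4.5 and Markov's inequality, polynomially many episodes ensure $\mathrm{SubOpt}+\overline{\mathrm{CV}}\le\gamma^2$ with probability at least $1-\delta/2$.

For a modification rule $\varphi(h,s,a,c)$, define
$$U^i(\varphi)=\mathbb E^{\pi,\nu}\sum_hr_h^i\big(s_h,\omega_h,a_h,\varphi(h,s_h,a_h,b_h^i),b_h^{-i}\big).$$
Then $\mathrm{CV}^i=\max_\varphi U^i(\varphi)-U^i(\mathrm{id})$.

**Small edits have small effects** Suppose that each profile $b_h$ drawn from $\nu_h$ is edited to $\tilde b_h$ before it is played, and that the conditional expected number of edited coordinates is at most $\gamma I$. Each transition changes by at most $L\gamma$ in total variation. The law of $(s_h,\omega_h,a_h,b_h)$ therefore changes by at most $HL\gamma$. The edit also changes the principal's expected reward at each step by at most $L\gamma$. Her value thus changes by at most $\beta$.

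Define $\tilde U^i(\varphi)$ as above, but under the edited process and with $\tilde b_h^{-i}$ in place of $b_h^{-i}$. The same argument gives $|\tilde U^i(\varphi)-U^i(\varphi)|\le\beta$.

**Estimation** First use the edit that, at each step, flags each agent independently with probability $\gamma$ and gives flagged agents uniform actions. The variable
$$\sum_h\frac m\gamma\,\mathbf 1\{i\text{ is flagged at step }h,\ \tilde b_h^i=\varphi(h,s_h,a_h,b_h^i)\}\,\tilde r_h^i$$
is unbiased for $\tilde U^i(\varphi)$ and lies in $[0,Hm/\gamma]$. There are $I\,m^{H|\mathcal S||\mathcal A|m}$ pairs $(i,\varphi)$. By Hoeffding's inequality and a union bound, polynomially many episodes give averages $\hat U^i$ with $|\hat U^i-U^i|\le2\beta$ for all pairs, with probability at least $1-\delta/2$.

**Repair** If $\max_\varphi\hat U^i(\varphi)-\hat U^i(\mathrm{id})>\gamma+4\beta$, let $\varphi^i$ maximize $\hat U^i$. Otherwise let $\varphi^i=\mathrm{id}$. Every agent in the first case has $\mathrm{CV}^i>\gamma$, so there are at most $\gamma I$ of them. In both cases,
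$$\max_\varphi U^i(\varphi)-U^i(\varphi^i)\le\gamma+8\beta.$$

Output the policy that draws from $\nu$ and applies $\varphi^i$ to each agent's recommendation. This is again a small edit. Any further modification by agent $i$, composed with $\varphi^i$, is itself a modification rule. The output therefore has $\mathrm{CV}^i\le\gamma+10\beta\le\varepsilon$ for every $i$, and $\mathrm{SubOpt}\le\gamma^2+\beta\le\varepsilon$. ∎
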